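# EXACT RESTRICTED ISOMETRY THRESHOLDS OF TRUNCATED $L_{1-2}$ MODELS FOR SPARSE RECOVERY AND RANK MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the largest restricted isometry bound under which truncated $l_{1-2}$ minimization recovers all $s$-sparse vectors, and the corresponding bound for matrices of rank at most $s$. Both thresholds are explicit and exact for every $s$, every truncation level $t\le s-2$, and every order $k\ge 2s$. They increase with $t$ and strictly exceed the Cai–Zhang bound $\sqrt{1-s/k}$ for convex recovery. The matrix threshold is strictly smaller than the vector threshold. Below the thresholds, recovery is stable with an explicit dimension-free constant. We also find the thresholds for larger truncation levels.

**Key words.** compressed sensing, truncated $l_{1-2}$ minimization, rank minimization, restricted isometry property, sharp recovery condition.

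**AMS subject classifications.** 15A83, 90C26, 94A12

## 1. Introduction

We consider the recovery of a sparse vector, or of a low-rank matrix, by a nonconvex penalty. Let $f(x):=\|x\|_1-\|x\|_2$, and let $f_t(x)$ be the value of $f$ after the $t$ entries of $x$ of largest magnitude have been deleted. For a matrix $X$ with vector of singular values $\sigma(X)$, put $f_t(X):=f_t(\sigma(X))$. Ma, Lou, and Huang [11] introduced this truncated $l_{1-2}$ metric and the models

$$\min_x f_t(x)\quad\text{subject to}\quad \|Ax-y\|_2\le\tau, \tag{1.1}$$

$$\min_X f_t(X)\quad\text{subject to}\quad \|\mathcal A(X)-y\|_2\le\tau. \tag{1.2}$$

For $t=0$, (1.1) is the $l_{1-2}$ model studied in [14].

The main results of [11], Theorems 3.6 and 3.7, give recovery under the restricted isometry property (RIP). Let $s$ bound the sparsity or the rank. If $t\ge s-1$, the condition $\delta_{s+t+1}<1$ suffices. For smaller $t$, the vector and matrix conditions are, respectively,

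$$\delta_{2s+t}<\frac{\sqrt s-1}{\sqrt{2s}+\sqrt s+\sqrt2-1},\qquad \delta_{3s+3t}<\frac{\sqrt s-1}{2\sqrt{s+t}+\sqrt s+\sqrt2-1}. \tag{1.3}$$

Both become more demanding as $t$ grows, and [11, Remark 3.4] raises the problem of sharpening them.

Ge, Chen, and Ng [7] improved the RIP conditions for $l_{1-2}$ minimization through a sparse representation adapted to that metric. For matrices and $t=0$, Li and Zhang [10] obtained a family of conditions, including a bound on $\delta_{4s}$ that tends to $\sqrt2-1$. Null space conditions were studied in [8] for the truncated model and in [2] for $l_{1-2}$.

The strongest benchmark known to us comes from the convex theory. For $k\ge 4s/3$, Cai and Zhang [4] proved that $l_1$ and nuclear norm minimization succeed if

$$\delta_k<\sqrt{1-s/k}, \tag{1.4}$$

and that this bound is asymptotically sharp; see [15] for the penalized models. Tran and Webster [13] showed that the $l_1$ null space property suffices for a class of symmetric concave penalties, which contains $f_t$ when $t\le s-1$. Hence (1.4) also gives exact recovery by (1.1). This comparison does not say how far beyond (1.4) the nonconvex models work, or what is gained by truncation.

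We answer both questions by computing the exact thresholds for all orders $k\ge2s$. For example, with $p=t+1<s$, our results show that

$$\delta_{2s}<\frac{s+p}{p+\sqrt{2s^2-p^2}}\quad\text{(vectors)},\qquad \delta_{2s}<\frac{\sqrt{2s}+\sqrt{s-p}}{\sqrt{2s}+2\sqrt{s-p}}\quad\text{(matrices)} \tag{1.5}$$

are sufficient. These are the exact thresholds when $2s^2-p^2$, respectively $2s(s-p)$, is a perfect square. Otherwise the exact thresholds are slightly larger and are given by (3.2).

Section 2 fixes notation and gives an example that separates the two models. Section 3 states the recovery theorems and their converses, and Section 4 concludes. The proofs are in Appendices A–C.

## 2. Notation and toy example

### 2.1. Notation

All vectors and matrices are real. We write $h_S$ for the restriction of $h$ to an index set $S$, and $a_+:=\max(a,0)$. The magnitudes of the entries of $h$, in decreasing order and padded with zeros, are $h_1^*\ge h_2^*\ge\cdots$. Singular values are padded in the same way. We put

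$$\mu_j(h):=\Big(\frac1j\sum_{i\le j}(h_i^*)^2\Big)^{1/2}.$$

The constant $\delta_k(A)$ is the least $\delta$ such that $(1-\delta)\|v\|_2^2\le\|Av\|_2^2\le(1+\delta)\|v\|_2^2$ for all $k$-sparse $v$. The constant $\delta_k(\mathcal A)$ is defined likewise, using the Frobenius norm and matrices of rank at most $k$.

We often use that $f$ is nondecreasing in the magnitude of each entry, which follows from the triangle inequality. We also use the following immediate observation.

**(L)** If $t+1$ of the magnitudes (or singular values) tend to infinity and the others converge, then $f_t$ tends to the sum of the limits of the others.

### 2.2. A toy example

Take $s=2$, $t=0$, $a=0.3$, and $\delta=127/163\approx0.779$. Let

$$h=(1,a,a,a,a,a),\qquad H=[1]\oplus\begin{bmatrix}0&a\\a&0\end{bmatrix}\oplus aI_3,$$

so that $\sigma(H)=h$. Let $A$ and $\mathcal A$ be $\sqrt{1+\delta}$ times the orthogonal projections onto $h^\perp$ and $H^\perp$. Both have $\delta_4=\delta$.

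Since $1+a>4a$, $l_1$ minimization with $A$ fails on some 2-sparse vector. In contrast, (1.1) recovers every 2-sparse vector, because its threshold turns out to be $14/17>\delta$.

The matrix model fails. For $\bar X=\operatorname{diag}(-1,\Lambda,0,0,0,0)$ and $\Lambda\to\infty$, (L) gives $f_0(\bar X)\to1$, whereas $f_0(\bar X+H)\to3a<1$. One large singular value of $\bar X$ has absorbed two singular values of $H$. A large entry of a vector can absorb only one entry of $h$. This accounts for the difference between the two thresholds.

## 3. Sharp theory of truncated $l_{1-2}$ minimization

Except in Theorem 3.7, we fix integers $0\le t\le s-2$ and $k\ge2s$, and set

$$p:=t+1,\qquad r:=s-p\ge1,\qquad K:=k-r\ge3.$$

For $\nu\in\{p,2p\}$ put $m:=K-\nu$, so that $m\ge r$, and define

$$\eta_\nu:=\max_{N\in\mathbb N}\frac{r(N-m)}{N^2+rK},\qquad \Theta_\nu:=\frac1{1+2\eta_\nu}. \tag{3.1}$$

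The vector threshold will be $\Theta_p$ and the matrix threshold $\Theta_{2p}$. Substituting $N=m+L$ gives the closed form

$$\Theta_\nu=1-\frac{2r}{2r+2m+L+D/L},\qquad D:=m^2+rK, \tag{3.2}$$

where $L$ is the integer nearest to $\sqrt D$.

### 3.1. Preliminary results

The first two lemmas describe the error of any point whose objective value is at most that of the true signal.

**Lemma 3.1.** *Let $\bar x$ be $s$-sparse, $f_t(x)\le f_t(\bar x)$, and $h:=x-\bar x\neq0$. Then for some $q\in\{0,\dots,p\}$,*

$$\sum_{i>s+q}h_i^*\le r\,\mu_{r+q}(h).$$

**Lemma 3.2.** *Let $\operatorname{rank}\bar X\le s$, $f_t(X)\le f_t(\bar X)$, and $H:=X-\bar X$. Then*

$$\sum_{i>r+2p}\sigma_i(H)\le\sum_{i\le r}\sigma_i(H).$$

The next result excludes such errors from the kernel.

**Proposition 3.3.** *Let $\nu\in\{p,2p\}$, $\delta_k(A)<\Theta_\nu$, and $h\in\ker A\setminus\{0\}$.*

(a) *One has $\sum_{i>r+\nu}h_i^*>r\,\mu_r(h)$.*

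(b) *If $\nu=p$, then also $\sum_{i>s+q}h_i^*>r\,\mu_{r+q}(h)$ for $1\le q\le p$.*

The lemmas are proved in Appendix A and the proposition in Appendix B.

### 3.2. Exact and stable recovery

**Theorem 3.4.** *Suppose that $\delta_k(A)<\Theta_p$. Let $\bar x$ be $s$-sparse and $\|A\bar x-y\|_2\le\tau$. Then every feasible point $x$ of (1.1) with $f_t(x)\le f_t(\bar x)$, and in particular every solution, satisfies*

$$\|x-\bar x\|_2\le\frac{4\sqrt2\,\tau}{\Theta_p-\delta_k(A)}.$$

**Theorem 3.5.** *Suppose that $\delta_k(\mathcal A)<\Theta_{2p}$. Let $\operatorname{rank}\bar X\le s$ and $\|\mathcal A(\bar X)-y\|_2\le\tau$. Then every feasible point $X$ of (1.2) with $f_t(X)\le f_t(\bar X)$, and in particular every solution, satisfies*

$$\|X-\bar X\|_F\le\frac{4\sqrt2\,\tau}{\Theta_{2p}-\delta_k(\mathcal A)}.$$

For $\tau=0$, the true signal is therefore the unique solution.

*Remark 3.1.* We always have

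$$\sqrt{1-s/k}<\Theta_{2p}<\Theta_p<1.$$

The last two inequalities are clear from (3.1). For the first, put $\theta=2\eta_{2p}$. Inequality (B.7) below reads $r\ge2m\theta+K\theta^2$, which rearranges to $s\ge(k-s)(2\theta+\theta^2)+p(1-\theta)^2$. As $\theta<1$, this gives $(1+\theta)^2<k/(k-s)$. Thus both theorems strictly improve on (1.3) and (1.4). The bounds (1.5) follow from $L+D/L\ge2\sqrt D$.

*Remark 3.2.* For fixed $s$ and $k$, both thresholds strictly increase with $t$. Indeed,

$$\frac1{\eta_p}=\min_{L\in\mathbb N}\frac{(L+k-s)^2/r+k-r}{L},\qquad \frac1{\eta_{2p}}=\min_{L\in\mathbb N}\frac{(L+k-2s)^2/r+2L+3k-4s}{L},$$

and both expressions decrease in $r$. Table 3.1 lists some values.

**Table 3.1.** *The bounds (1.3) and the exact thresholds for $k=2s$. The bound (1.4) is $0.707$ in every row.*

| $(s,t)$ | Vectors, [11], order $2s+t$ | $\Theta_p$, order $2s$ | Matrices, [11], order $3s+3t$ | $\Theta_{2p}$, order $2s$ |
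|---|---|---|---|---|
| (2, 0) | 0.108 | 0.824 | 0.089 | 0.750 |
| (5, 0) | 0.213 | 0.750 | 0.174 | 0.721 |
| (10, 0) | 0.269 | 0.728 | 0.218 | 0.714 |
| (10, 4) | 0.269 | 0.823 | 0.196 | 0.750 |
| (10, 8) | 0.269 | 0.954 | 0.179 | 0.846 |

### 3.3. Sharpness of the conditions

Neither threshold can be raised, for any choice of $s$, $t$, and $k$.

**Theorem 3.6.** *Let $\tau=0$.*

(a) *For every $\delta>\Theta_p$, there are a matrix $A$ with $\delta_k(A)\le\delta$ and an $s$-sparse $\bar x$ that does not solve (1.1) with $y=A\bar x$.*

(b) *For every $\delta>\Theta_{2p}$, there are a map $\mathcal A$ with $\delta_k(\mathcal A)\le\delta$ and a matrix $\bar X$ of rank $s$ that does not solve (1.2) with $y=\mathcal A(\bar X)$.*

It remains to consider $t\ge s-1$. If $k\ge s+t+1$, then $\delta_k<1$ suffices by [11]. The other orders $k\ge 2s$ are covered by the following simpler result, which is related to the comparison of RIP constants of different orders in [3].

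**Theorem 3.7.** *Let $2\le 2s\le k\le s+t$ and $\Theta:=k/(2(s+t+1)-k)$. Then Theorems 3.4 and 3.5 hold with $\Theta$ in place of $\Theta_p$ and $\Theta_{2p}$. In both models, the solution for $\tau=0$ can fail to be unique when $\delta_k=\Theta$.*

Theorems 3.4–3.7 are proved in Appendix C.

## 4. Conclusions

We have found the RIP thresholds of the constrained truncated $l_{1-2}$ models at every order $k\ge2s$. For $t\le s-2$ they exceed the convex bound, improve with the truncation level, and differ between vectors and matrices. We have not treated orders $k<2s$, or exact recovery at the endpoint $\delta_k=\Theta_\nu$. The guarantees apply to any feasible point whose objective is at most that of the true signal. Whether a given algorithm reaches such a point is a separate question.

## Appendix A. Proofs of Lemmas 3.1 and 3.2

Throughout this appendix, $d:=s-t=r+1$.

*Proof of Lemma 3.1.* Choose $S\supseteq\operatorname{supp}\bar x$ with $|S|=s$, appending zero coordinates if needed. Let $\Gamma$ index the $t$ largest magnitudes of $x$, and put $j:=|\Gamma\setminus S|\le t$ and $T:=(S\cup\Gamma)^c$. Then $|S\setminus\Gamma|=d+j$. Let $U$ consist of the $d$ indices in $S\setminus\Gamma$ at which $|h_i|$ is smallest. We have

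$$(h_U)_i^*\le h^*_{j+i},\qquad (h_T)_i^*\ge h^*_{s+j+i}\qquad(i\ge1). \tag{A.1}$$

The value $f_t(\bar x)$ is $f$ applied to the $d$ smallest magnitudes of $\bar x$ on $S$. Monotonicity of $f$ therefore gives

$$f(x_{U\cup T})\le f_t(x)\le f_t(\bar x)\le f(\bar x_U)\le f(|x_U|+|h_U|).$$

Put $\zeta=\|x_U\|_2$, $B=\|h_T\|_2$, $C=\|h_U\|_2$, and $a=\min_{i\in U}|h_i|$. Since $x_T=h_T$, we obtain

$$\|h_U\|_1-\|h_T\|_1\ge\sqrt{\zeta^2+2a\zeta+C^2}-\sqrt{\zeta^2+B^2}\ge\gamma:=\min(a,C-B). \tag{A.2}$$

For $\gamma\ge0$, the last inequality follows from $(\sqrt{\zeta^2+B^2}+\gamma)^2\le\zeta^2+2\gamma\zeta+(B+\gamma)^2$. For $\gamma<0$, it follows from $\sqrt{\zeta^2+B^2}-\sqrt{\zeta^2+C^2}\le B-C$.

If $\gamma=a$, then (A.1) and (A.2) give

$$\sum_{i>s+j}h_i^*\le\sum_{i=j+1}^{j+r}h_i^*\le r\mu_{r+j}(h),$$

and we take $q=j$.

Otherwise $\gamma=C-B$, so $f(h_T)\le f(h_U)$. Take $q=j+1$ and put $\mu=\mu_{r+q}(h)>0$, $b=h^*_{s+q}\le\mu$, and $M=\sum_{i>s+q}h_i^*$. By (A.1) and the Cauchy–Schwarz inequality,

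$$M+b-\sqrt{b^2+bM}\le f(h_T)\le f(h_U)\le(\sqrt d-1)\|h_U\|_2\le(d-\sqrt d)\mu.$$

The left side is nonincreasing in $b$, so we may replace $b$ by $\mu$. With $u=1+M/\mu$, this yields $u-\sqrt u\le d-\sqrt d$. Hence $u\le d$, that is, $M\le r\mu$. □

For Lemma 3.2 we use two classical inequalities [9]. Weyl's inequality gives $\sigma_{i+j}(Y+Z)\le\sigma_i(Y)$ whenever $\operatorname{rank}Z\le j$. Mirsky's inequality for the nuclear norm gives $\|Y+Z\|_*\ge\sum_i|\sigma_i(Y)-\sigma_i(Z)|$.

*Proof of Lemma 3.2.* Write $h_i=\sigma_i(H)$, $x_i=\sigma_{t+i}(X)$, and $\xi_i=\sigma_{t+i}(\bar X)$. Then $\xi_i=0$ for $i>d$, and $f(x)\le f(\xi)$. For $0\le l\le d$ set

$$\Delta_l:=\sum_{i>l}(x_i-\xi_i),\qquad \Gamma_l:=\sum_{i>s+t+l}h_i-\sum_{i\le d-l}h_i.$$

We must show that $\Gamma_1\le0$.

Let $X'$ be the truncation of an SVD of $X$ to its first $t+l$ terms, and let $Y=\bar X-X'$. Then $\operatorname{rank}Y\le s+t+l$ and $\sigma_i(Y)\ge\xi_{l+i}$. Therefore

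$$\sum_{i>l}x_i=\|H+Y\|_*\ge\sum_{i\le d-l}(\xi_{l+i}-h_i)+\sum_{i>s+t+l}h_i,$$

which says that $\Delta_l\ge\Gamma_l$.

Suppose that $\Gamma_1>0$, and put $\gamma=(-\Delta_0)_+$. The differences $\Gamma_{l+1}-\Gamma_l=h_{d-l}-h_{s+t+l+1}$ are nonnegative and nondecreasing in $l$. The first is at least $\gamma$, because $\Gamma_1>0$ and $\Gamma_0\le\Delta_0$. Thus

$$\Delta_l>(l-1)\gamma\qquad(1\le l\le d). \tag{A.3}$$

If $\Delta_0>0$, increase $\xi_1$ by $\Delta_0$. This preserves (A.3) and $f(x)\le f(\xi)$. So we may assume that $\Delta_0=-\gamma$.

Put $V=\sum_{i\le d}x_i$, $W=\sum_{i>d}x_i$, and $E=W-(d-1)\gamma$. By (A.3), $E>0$, and hence $x_d>0$. Let $z=(x_i+\gamma)_{i\le d}$. The partial sums of $\xi-z$ are $\Delta_l-(l-1)\gamma>0$, and the last one is $E$. Since $z$ is nonincreasing, summation by parts gives $\langle z,\xi-z\rangle\ge z_dE$. Hence

$$\|\xi\|_2^2\ge\sum_{i\le d}x_i^2+2\gamma V+d\gamma^2+2(x_d+\gamma)E.$$

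On the other hand,

$$\|x\|_2^2\le\sum_{i\le d}x_i^2+x_dW,\qquad 2\|x\|_2\le x_1+\|x\|_1\le2V-(d-1)x_d+W.$$

Combining the three estimates gives

$$\|\xi\|_2^2-(\|x\|_2+\gamma)^2\ge(x_d+\gamma)E>0.$$

Thus $f(x)-f(\xi)=\|\xi\|_2-\|x\|_2-\gamma>0$, a contradiction. □

## Appendix B. Proof of Proposition 3.3

Let $\eta>0$, $\lambda:=1+\eta$, and $\Theta:=1/(1+2\eta)$. Suppose that $\delta_k(A)<\Theta$ and $Ah=0$ with $h\ne0$. Then $h$ has more than $k$ nonzero entries. After permuting the columns of $A$ and changing their signs, we may assume that $h_1\ge h_2\ge\dots\ge0$. Put

$$R:=\frac{(1+\Theta)I-A^TA}{2\Theta},\qquad R(v):=v^TRv.$$

Then

$$Rh=\lambda h,\qquad 0\le R(v)<\|v\|_2^2\quad\text{for all $k$-sparse }v\neq0. \tag{B.1}$$

As in [4], we write dense vectors as averages of sparse ones. We need to reach the sparse vectors by 2-sparse steps, and for this we use the pivotal method of Deville and Tillé [6].

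**Lemma B.1.** *Suppose that $a_i\le x_i\le\ell$ for $i$ in a set $G$. There is a finitely valued random vector $x'$ with $\mathbb Ex'=x$ such that:*

- *$x'$ agrees with $x$ off $G$ and has the same sum on $G$;*
- *$x_i'\in[a_i,\ell]$ for all $i\in G$, and $x_i'\in\{a_i,\ell\}$ for all but at most one $i\in G$;*
- *$R(x)\le\mathbb ER(x')$ for every quadratic form $R$ that is nonnegative on 2-sparse vectors.*

*Proof.* If two coordinates $i,j$ lie in the interiors of their intervals, move along $e_i-e_j$ or its negative until one of them reaches an endpoint. Choose the direction at random so that the step has mean zero. This increases the expectation of $R$ by the expectation of $R(\text{step})\ge0$. The process stops after at most $|G|$ steps. □

The next lemma is the main estimate. Its free parameters are what allow us to reach the maximum over integers in (3.1).

**Lemma B.2.** *Assume (B.1) and $h\ge0$. Partition the indices into $S$, $I$, and $J$, where $h_S\ne0$, $\kappa:=k-|S|\ge1$, and $J$ may be empty. Put $\rho=\|h_J\|_1$. Choose $\varepsilon\in[0,\rho]$ and $w_i\in[0,h_i]$ for $i\in I$. Set $x_i=h_i+w_i$ for $i\in I$, and $x_*=\rho-\varepsilon$. Then there is $\alpha\ge0$ such that, with $\ell=2\lambda\alpha$,*

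$$\sum_{i\in I\cup\{*\}}\min(x_i,\ell)=\kappa\ell, \tag{B.2}$$

$$\eta\|h_S\|_2^2+\lambda\kappa\alpha^2<\sum_{i\in I}\psi_i+\alpha x_*+\varepsilon\rho+\frac{(x_*-\ell)_+^2}{4\lambda}+\frac{g(\rho+\varepsilon)}{2\lambda}, \tag{B.3}$$

*where*

$$\psi_i:=\begin{cases}\alpha x_i-w_ih_i,&x_i\le\ell,\\ \alpha^2,&x_i>\ell,\end{cases}\qquad g:=\Big(\sum_{i\in I:\,w_i<h_i}\min(x_i,\ell)-(\kappa-1)\ell\Big)_+.$$

*Proof. Step 1: merging $J$.* If $\rho=0$, delete $J$ and omit the coordinate $*$ below. Otherwise put $\pi=h_J/\rho$. For a vector $v$ indexed by $S\cup I\cup\{*\}$ and $j\in J$, let $v^{(j)}$ be obtained by placing $v_*$ at position $j$ and zeros elsewhere in $J$. The form $\tilde R(v):=\sum_j\pi_jR(v^{(j)})$ satisfies the inequalities in (B.1). For $\tilde h=(h_{S\cup I},\rho)$, we have $(\tilde R\tilde h)_i=\lambda h_i$ on $S\cup I$, and

$$(\tilde R\tilde h)_*=\pi^TRh+\frac\rho2\sum_{i,j\in J}\pi_i\pi_jR(e_i-e_j)\le\lambda\rho\|\pi\|_2^2+\rho(1-\|\pi\|_2^2)\le\lambda\rho.$$

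We now drop the tildes.

*Step 2: choosing the level.* If at least $\kappa$ of the numbers $x_i$, $i\in I\cup\{*\}$, are positive, then (B.2) has a solution $\ell>0$ by continuity of $\sum_i\min(x_i/\ell,1)$. Otherwise take $\ell=0$.

For each $i\in I$ with $x_i>\ell$, reset $w_i=h_i$ and $x_i=2h_i$. This preserves (B.2) and every $\psi_i$, and it does not increase $g$. Extend $w$ by $w_S=(2\lambda-1)h_S$ and $w_*=-\varepsilon$, and let $x=h+w$. Since $w_*\le0$, Step 1 gives $w^TRh\ge\lambda\langle w,h\rangle$.

*Step 3: the first rounding.* Apply Lemma B.1 to $x$ with $G=\{i\in I:w_i<h_i\}$ and $a_i=2w_i$. Call the result $x'$, and put $u=x'-2w$. Then $\mathbb E(x'+u)=2h$, so

$$4\lambda\langle w,h\rangle\le4w^TRh=\mathbb ER(x')-\mathbb ER(u). \tag{B.4}$$

We claim that $R(u)\ge-2g(\rho+\varepsilon)$ for every outcome.

The vector $u$ vanishes on $I\setminus G$, and $u_*=\rho+\varepsilon$. Among the indices $i\in G$ with $u_i\ne0$, all have $x'_i>0$, and all but at most one have $x_i'=\ell$. Since $\sum_Gx_i'\le\kappa\ell$, there are at most $\kappa$ such indices. If there are fewer, or if $\rho=0$, then $u$ is $k$-sparse and the claim holds.

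Otherwise one of these indices, say $j$, satisfies $0<u_j\le x_j'\le g$. Move the whole mass $u_j+u_*$ to $j$ or to $*$, with probabilities proportional to $u_j$ and $u_*$. The resulting vector $u'$ is $k$-sparse with mean $u$, and $u'-u$ is 2-sparse. Averaging over this last choice only,

$$0\le\mathbb ER(u')=R(u)+\mathbb ER(u'-u)\le R(u)+2u_ju_*.$$

This proves the claim.

*Step 4: the second rounding.* Apply Lemma B.1 to $x'$, with $a_i=0$, on those coordinates in $I\cup\{*\}$ that are at most $\ell$. By (B.2), their sum is an integer multiple of $\ell$, so they all end in $\{0,\ell\}$. The result $v$ has at most $\kappa$ nonzero entries outside $S$. Thus $v$ is $k$-sparse and nonzero, and

$$\mathbb ER(x')\le\mathbb ER(v)<\mathbb E\|v\|_2^2=4\lambda^2\|h_S\|_2^2+\sum_{I\cup\{*\}}x_i\max(x_i,\ell).$$

By (B.2), the last sum equals $\sum[2\ell x_i+(x_i-\ell)_+^2]-\kappa\ell^2$. Substituting in (B.4) and dividing by $4\lambda$, we get

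$$\eta\|h_S\|_2^2+\lambda\kappa\alpha^2<\sum_{I\cup\{*\}}\Big[\alpha x_i-w_ih_i+\frac{(x_i-\ell)_+^2}{4\lambda}\Big]+\frac{g(\rho+\varepsilon)}{2\lambda}.$$

If $i\in I$ and $x_i>\ell$, then $w_i=h_i>\lambda\alpha$, and the summand equals $\lambda\alpha^2-\eta h_i^2/\lambda\le(1-\eta^2)\alpha^2\le\alpha^2$. This proves (B.3). □

Note that $x_i>\ell$ implies $h_i\ge\alpha$ for $i\in I$. Consequently $\psi_i\le\alpha h_i$ if $w_i=0$, and $\psi_i\le\alpha^2$ if $w_i=h_i$.

Given a partition $S,P,T$ with $|P|=\nu$, the *basic choice* in Lemma B.2 is $J=\emptyset$, $w_P=h_P$, and $w_T=0$. It yields a number $\alpha$, necessarily positive, with

$$\eta\|h_S\|_2^2+(\lambda\kappa-\nu)\alpha^2<\alpha\|h_T\|_1. \tag{B.5}$$

*Proof of Proposition 3.3.* Take $\eta=\eta_\nu$, and put $\theta=2\eta$ and $c=\lambda K-\nu=m+\eta K$.

By (3.1), the polynomial $\eta z^2-rz+rc$ is nonnegative at every integer and vanishes at some integer. Its roots therefore satisfy $N\le z_-\le z_+\le N+1$, where now $N:=\lfloor z_-\rfloor$. Their harmonic mean is $2c$. Hence

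$$N\le2c\le N+1,\qquad 0\le r^2-4\eta rc\le\eta^2. \tag{B.6}$$

In particular,

$$r\ge2m\theta+K\theta^2. \tag{B.7}$$

Since $m,K\ge r$, we get $\theta\le\sqrt2-1<5/12$. If $r=1$, then $K\ge3$ gives $\theta\le1/3$. In all cases $z_-+z_+=2r/\theta\ge6$, so $N\ge3$ and $c\ge3/2$. It follows that

$$\omega:=z_+-2c=\frac{z_+(z_+-z_-)}{z_++z_-}\quad\text{satisfies}\quad0\le\omega\le\frac{N+1}{2N+1}\le\frac47.$$

*Part (b).* Let $S$ be the first $r+q$ indices, $P$ the next $p$, and $T$ the rest. Since $k-2r\ge2p$,

$$(c-\lambda q)(r+q)-cr=q\big(\lambda(k-2r-q)-p\big)\ge q\eta p\ge\eta.$$

Together with (B.6), this gives $4\eta(c-\lambda q)(r+q)\ge r^2$. Now (B.5) implies

$$\|h_T\|_1>2\sqrt{\eta(c-\lambda q)}\,\|h_S\|_2\ge r\mu_{r+q}(h).$$

*Part (a).* Let $S$ be the first $r$ indices, $P$ the next $\nu$, and $T$ the rest, so that $\kappa=K$. Scale $h$ so that $\sqrt r\,\|h_S\|_2=z_+$. Suppose, for a contradiction, that $M:=\|h_T\|_1\le z_+$. The formulas for the sum and product of the roots give

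$$\phi(\alpha):=z_+\alpha-c\alpha^2-\eta\|h_S\|_2^2=c(\alpha-1)\Big(\frac{z_+}{z_-}-\alpha\Big)=\omega(\alpha-1)-c(\alpha-1)^2.$$

By (B.5), some $\alpha>0$ satisfies $\alpha(z_+-M)<\phi(\alpha)\le\omega\alpha$. Hence

$$M>2c\ge N. \tag{B.8}$$

Let $b=h_{r+1}$, the largest entry outside $S$. Among the subsets of $T$ on which $h$ has sum at most 1, choose $J_0$ with the largest sum, and denote that sum by $\rho_0$. We apply Lemma B.2 once in each of three cases.

**Case 1: $b\le1$.** Modify the basic choice by setting $w_{r+1}=(b-\omega)_+$. We claim that

$$\psi_{r+1}\le\alpha^2-\omega(\alpha-1).$$

If $x_{r+1}>\ell$, this holds because $\alpha\le b\le1$. Suppose that $x_{r+1}\le\ell$. If $b\ge\omega$, then $\psi_{r+1}=\alpha^2-(\alpha-b)^2-\omega(\alpha-b)$, which gives the claim. If $b<\omega$, then $\psi_{r+1}\le\alpha\omega$, and the claim follows from $\alpha^2-2\omega\alpha+\omega\ge0$.

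Now (B.3) gives $0<\phi(\alpha)-\omega(\alpha-1)\le0$, a contradiction.

**Case 2: $b>1$ and $\rho_0>1/2$.** Take $J=J_0$, so that $\rho=\rho_0$. Choose $\varepsilon=\min(\omega,\rho)$, $w_P=h_P$, and $w_{T\setminus J}=0$. We first show that

$$g\le(\theta+\omega-\rho)_+. \tag{B.9}$$

If $\alpha\ge1$, then $g\le(z_+-\rho-2\lambda(K-1))_+=(\omega-\rho+2\lambda-2\nu)_+$, and $\nu\ge1$ gives (B.9). If $\alpha<1$, then (B.2) gives $g\le(\ell-2b-x_*)_+$. Here $\ell-2b\le\theta$ and $x_*\ge\rho-\omega$, so (B.9) holds again.

Since $x_*\le1$, we have $(x_*-\ell)_+^2\le(\alpha-1)^2$. Using $c\ge3/2$, we deduce from (B.3) that

$$\begin{aligned}0&<\phi(\alpha)-\varepsilon(\alpha-\rho)+\frac{(\alpha-1)^2}4+\frac{g(\rho+\varepsilon)}{2+\theta}\\&\le\frac{(\omega-\varepsilon)^2}4-\varepsilon(1-\rho)+\frac{(\theta+\omega-\rho)_+(\rho+\varepsilon)}{2+\theta}=:F.\end{aligned}$$

We show that $F\le0$. If $\rho<\omega$, then $\varepsilon=\rho$ and $\omega-\rho<1/14$. Since $2\theta/(2+\theta)\le10/29$,

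$$F\le\frac1{784}-\rho\Big(1-\omega-\frac{2\theta}{2+\theta}\Big)\le\frac1{784}-\frac12\cdot\frac{17}{203}<0.$$

If $\rho\ge\omega$, then $\varepsilon=\omega$. When $\rho\ge\theta+\omega$, clearly $F\le0$. Otherwise $F=-Q(\omega)/(2+\theta)$, where

$$Q(u):=\rho^2-\big(\theta+(2+\theta)u\big)\rho+2u-u^2.$$

The function $Q$ is concave, $Q(0)=\rho(\rho-\theta)>0$, and

$$Q(4/7)\ge\rho^2-\frac{151}{84}\rho+\frac{40}{49}>0,$$

because the last quadratic has discriminant $-239/7056$. Thus $Q(\omega)>0$ and $F<0$. In each subcase we have a contradiction.

**Case 3: $\rho_0\le1/2$.** Take $J=J_0$ and $\varepsilon=\rho=\rho_0$. Every positive entry in $T\setminus J$ exceeds 1. Indeed, an entry at most $1/2$ could be added to $J$, and an entry in $(1/2,1]$ could replace $J$. Since $M\le N+1$, there are at most $N$ such entries.

Put $\beta=(M-\rho)/N$. By (B.8) and $M\le N+1$, we have $5/6<\beta\le4/3$. Some $j\in T\setminus J$ satisfies $\beta\le h_j\le b$. Choose $w_P=h_P$, $w_j=(2c-N)\beta\in[0,\beta]$, and $w_i=0$ on the rest of $T\setminus J$. Then

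$$\psi_j\le\alpha h_j+w_j(\alpha-\beta)+c(\alpha-\beta)^2.$$

This is immediate if $x_j\le\ell$, or if $x_j>\ell$ and $\alpha\ge\beta$. In the remaining case it follows from $\alpha h_j+w_j(\alpha-\beta)\ge\alpha^2-(\alpha-\beta)^2$.

By (B.2), $K\ell\le2\nu b+2c\beta$. Therefore $K(\ell-2b)\le2(c-m)\beta=\theta K\beta$. Using (B.2) again, $g\le(\ell-2b)_+\le\theta\beta$.

On substituting these bounds in (B.3), all terms containing $\alpha$ cancel. With $\Delta:=z_+-N\beta\ge\rho$, we are left with

$$0<(N-c)\beta^2-\eta\|h_S\|_2^2+\rho^2+\frac{10}{29}\beta\rho=\phi(\beta)-\beta\Delta+\rho\Big(\rho+\frac{10}{29}\beta\Big).$$

Since $z_+/z_--\beta\le\Delta/N$ and $c/N\le2/3$, we have $\phi(\beta)\le\frac23(\beta-1)_+\Delta$. Hence

$$0<\Delta\Big[\frac23(\beta-1)_++\frac12-\frac{19}{29}\beta\Big].$$

The bracket is convex in $\beta$ and negative at $\beta=5/6$ and $\beta=4/3$. This contradiction completes the proof. □

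## Appendix C. Proofs of Theorems 3.4–3.7

Stability follows from a perturbation argument.

**Lemma C.1.** *Let $\Theta<1$ and $h\neq0$. Suppose that $A'h\ne0$ whenever $\delta_k(A')<\Theta$. Then every $A$ with $\delta:=\delta_k(A)<\Theta$ satisfies*

$$\|Ah\|_2\ge\frac{\Theta-\delta}{2\sqrt2}\|h\|_2.$$

*The same holds for maps on matrices, with the Frobenius norm.*

*Proof.* Put $\epsilon=\|Ah\|_2/\|h\|_2$ and $A'v=Av-\langle v,h\rangle Ah/\|h\|_2^2$. Then $A'h=0$ and $\|A'v-Av\|_2\le\epsilon\|v\|_2$. If $\epsilon<(\Theta-\delta)/(2\sqrt2)$, then

$$\sqrt{1+\delta}+\epsilon<\sqrt{1+\Theta},\qquad\sqrt{1-\delta}-\epsilon>\sqrt{1-\Theta}.$$

Thus $\delta_k(A')<\Theta$, a contradiction. The proof for matrices is identical. □

*Proof of Theorem 3.4.* We may assume that $h=x-\bar x\ne0$. By Lemma 3.1 and Proposition 3.3 with $\nu=p$, no matrix with $\delta_k<\Theta_p$ annihilates $h$. Apply Lemma C.1 and use $\|Ah\|_2\le2\tau$. □

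*Proof of Theorem 3.5.* Let $H=X-\bar X\ne0$ have the SVD $H=U\operatorname{diag}(h)V^T$. Suppose that $\mathcal A'(H)=0$ and $\delta_k(\mathcal A')<\Theta_{2p}$. Following [12], define $A'v=\mathcal A'(U\operatorname{diag}(v)V^T)$. Then $\delta_k(A')\le\delta_k(\mathcal A')$ and $A'h=0$. Proposition 3.3(a) with $\nu=2p$ gives

$$\sum_{i>r+2p}h_i>r\mu_r(h)\ge\sum_{i\le r}h_i,$$

contrary to Lemma 3.2. Hence no such $\mathcal A'$ exists. Lemma C.1 and $\|\mathcal A(H)\|_2\le2\tau$ give the result. □

*Proof of Theorem 3.6.* We use operators with a one-dimensional kernel, as in [5, 4]. Take $\nu=p$ for (a) and $\nu=2p$ for (b). Let $N$ attain the maximum in (3.1), so that $N>m\ge r$. For $0<a\le r/N$, let $h$ have $r$ entries equal to 1 followed by $\nu+N$ entries equal to $a$. Let $A$ be $\sqrt{1+\delta}$ times the orthogonal projection onto $h^\perp$.

Every $k$-sparse unit vector $v$ satisfies $\langle v,h\rangle^2\le r+Ka^2$. Hence

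$$(1+\delta)\frac{(N-m)a^2}{r+(\nu+N)a^2}\le\|Av\|_2^2\le1+\delta. \tag{C.1}$$

At $a=r/N$, the fraction equals $\eta_\nu/(1+\eta_\nu)=(1-\Theta_\nu)/(1+\Theta_\nu)$, which exceeds $(1-\delta)/(1+\delta)$. We may therefore fix $a<r/N$ such that $\delta_k(A)\le\delta$.

For (a), let $\bar x$ have $r$ entries equal to $-1$, then $p$ entries equal to $\Lambda$, then zeros. As $\Lambda\to\infty$, (L) gives $f_t(\bar x)\to r$ and $f_t(\bar x+h)\to Na<r$. Thus $\bar x$ is not a solution for large $\Lambda$.

For (b), put

$$H=I_r\oplus\begin{bmatrix}0&aI_p\\aI_p&0\end{bmatrix}\oplus aI_N,\qquad\bar X=(-I_r)\oplus\begin{bmatrix}\Lambda I_p&0\\0&0\end{bmatrix}\oplus0.$$

Let $\mathcal A$ be $\sqrt{1+\delta}$ times the orthogonal projection onto $H^\perp$, written in orthonormal coordinates. We have $\sigma(H)=h$. Von Neumann's inequality $|\langle Z,H\rangle|\le\sum_i\sigma_i(Z)\sigma_i(H)$ shows that (C.1) holds for $\mathcal A$ on matrices of rank at most $k$ and unit Frobenius norm. So $\delta_k(\mathcal A)\le\delta$.

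The nonzero singular values of $\bar X+H$ are $(\sqrt{\Lambda^2+4a^2}\pm\Lambda)/2$, each repeated $p$ times, and $a$, repeated $N$ times. By (L), $f_t(\bar X+H)\to Na<r$, while $f_t(\bar X)\to r$. □

*Proof of Theorem 3.7.* Put $n_0=s+t+1$. Here $t\ge s$, so $f_t(\bar x)=0$. Any $x$ with $f_t(x)\le f_t(\bar x)$ is then $(t+1)$-sparse, and $x-\bar x$ is $n_0$-sparse. Likewise, the matrix error has rank at most $n_0$. By Lemma C.1 and the restriction argument in the proof of Theorem 3.5, it suffices to show that $\delta_k(A)<\Theta$ excludes nonzero $n_0$-sparse kernel vectors.

Let $h\ge0$ be such a vector. Then (B.1) holds with $\lambda=n_0/k>1$. Choose $\ell>0$ with $\sum_i\min(h_i,\ell)=k\ell$. Rounding as in Step 4 of Lemma B.2 gives

$$\lambda\|h\|_2^2=R(h)<\sum_{h_i>0}\big[2\ell h_i+(h_i-\ell)_+^2\big]-k\ell^2.$$

Each summand is at most $\lambda h_i^2+\ell^2/\lambda$, and there are at most $n_0=\lambda k$ summands. So the right side is at most $\lambda\|h\|_2^2$, a contradiction.

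For sharpness, let $h$ be the all-ones vector in $\mathbb R^{n_0}$, and let $A$ be $\sqrt{1+\Theta}$ times the projection onto $h^\perp$. Since $(1+\Theta)(1-k/n_0)=1-\Theta$, we have $\delta_k(A)=\Theta$. If $\bar x$ equals $-1$ on $s$ coordinates and vanishes elsewhere, then $f_t(\bar x)=f_t(\bar x+h)=0$. For matrices, use the same construction with $H=I_{n_0}$ and $\bar X=\operatorname{diag}(\bar x)$. □
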